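\documentclass{article}

\usepackage{amssymb,amsthm,amsmath,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\e}{{\rm e}}
\newcommand{\smin}{\sigma_{\rm min}}
\newcommand{\smax}{\sigma_{\rm max}}

\begin{document}

\title{A Short Proof of the Threshold Theorem for the\\ Optimal Sensing Range in Infinite Line Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In a CSMA network, a longer sensing range prevents collisions at the price of fewer simultaneous transmissions. Van de Ven, Janssen and van Leeuwaarden maximized the throughput of a saturated infinite line with interference range $\eta\ge1$, treating the sensing range as a real variable. They showed that the optimal range is $\eta-1$ at low activation rates and $\eta+1$ at high rates, and that it increases across a threshold interval in between. We give a short, self-contained proof of this theorem. After a change of variable and a rescaling, the derivative of the throughput between $\eta-1$ and $\eta+1$ is monotone in both the sensing range and the activation rate, so that no implicit differentiation is needed. We also recover their estimates for the location and width of the threshold interval.
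\end{abstract}

\section{Introduction}

Under carrier sense multiple-access (CSMA), which goes back to Kleinrock and Tobagi~\cite{KlTo75}, a node stays silent while another node within its sensing range $\beta$ is transmitting. Whether a packet gets through depends on a different set of nodes, namely those within the interference range $\eta$ of the receiver. A short sensing range leaves some of these {\it hidden} from the sender~\cite{ToKl75}. A long one silences {\it exposed} nodes that would have done no harm.

A standard framework for such networks is the Markov model of Boorstyn and Kershenbaum~\cite{BoKe80}, whose partition function on the line was analyzed by Pinsky and Yemini~\cite{PiYe86}. In this model, van de Ven, Janssen and van Leeuwaarden~\cite{VeJaLe10} (see also~\cite{VeJaLe14}) determined the real number $\beta$ that maximizes the throughput of the infinite line. Their main theorem says that the maximizer moves from $\eta-1$ to $\eta+1$ as the activation rate $\sigma$ crosses a threshold interval.

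The difficulty is that the throughput involves a root $\lambda_0$ that depends implicitly on $\beta$ and $\sigma$. In~\cite{VeJaLe10} this root is differentiated with respect to both parameters, and three ranges of $\beta$ are handled by separate computations. The first-order condition is then differentiated in both parameters, and a chain of estimates along its solution curve shows that this curve is increasing.

We prove the same theorem from two observations. First, $\beta$ is an explicit function of $x=\ln\lambda_0$, and a single differentiation with respect to $x$ covers all three ranges. Second, when its denominator is cleared in the right way, the first-order condition is monotone in each parameter everywhere. The analysis along the solution curve is then unnecessary. The division into three ranges and the description of the thresholds through the first-order condition are taken from~\cite{VeJaLe10}, although no result of that paper is assumed. Deducing the monotonicity of a maximizer from a single change of sign is a familiar idea in comparative statics, see Milgrom and Shannon~\cite{MiSh94}.

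Section~\ref{sec:model} recalls the model and derives its throughput. The results are stated in Section~\ref{sec:main}, and Section~\ref{sec:discussion} compares the argument with the original one. Section~\ref{sec:proofs} contains the proofs of the results of Section~\ref{sec:main}.

\section{Model description}\label{sec:model}

We use the model of~\cite{VeJaLe10}. This section explains where the function to be maximized comes from; only its definition, \eqref{eqn:root}--\eqref{eqn:f}, is needed later.

Let $\beta\ge0$ and $\eta\ge1$ be integers, and place saturated nodes at $-n,\dots,n$, with passive receivers at $\pm(n+1)$. An idle node makes attempts at rate $\sigma>0$. If no node within distance $\beta$ is active, the attempt starts a transmission of exponential duration with mean one. The packet is addressed to the left or right neighbor with fixed probabilities. It is received precisely when no node within distance $\eta$ of that neighbor was active just before the start (perfect capture).

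The active nodes form a set $A$ whose elements are more than $\beta$ apart, and by detailed balance the stationary probability of $A$ is proportional to $\sigma^{|A|}$. Let $Z_i$ be the sum of these weights for a line of $i$ nodes, with $Z_i=1$ for $i\le0$. Distinguishing whether the last node is idle or active gives
\begin{equation}\label{eqn:recursion}
Z_i=Z_{i-1}+\sigma Z_{i-\beta-1},\qquad i\ge1.
\end{equation}
Put $a=\max\{\beta,\eta-1\}$ and $b=\max\{\beta,\eta+1\}$, and let $n\ge b$. An attempt from node~0 to node~1 results in a successful transmission exactly when nodes $-a,\dots,b$ are idle. The remaining nodes form two segments, of $n-a$ and $n-b$ nodes, that do not constrain each other. Attempts to the left are symmetric, so the stationary rate of successful transmissions of node~0 is
\begin{equation}\label{eqn:theta_n}
\theta_n=\sigma\,\frac{Z_{n-a}Z_{n-b}}{Z_{2n+1}}.
\end{equation}
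Let $\lambda_0>1$ be the unique positive solution of
\begin{equation}\label{eqn:root}
(\lambda_0-1)\lambda_0^\beta=\sigma.
\end{equation}

\begin{proposition}[\cite{VeJaLe10}]\label{pro:limit}
As $n\to\infty$, the throughput $\theta_n$ converges to
\begin{equation}\label{eqn:theta}
\theta(\beta,\eta,\sigma)=\sigma\,\frac{\lambda_0^{\beta-f(\beta)}}{(\beta+1)\lambda_0-\beta},
\end{equation}
where
\begin{equation}\label{eqn:f}
f(\beta)=\max\{\beta,\eta-1\}+\max\{\beta,\eta+1\}.
\end{equation}
\end{proposition}

\begin{proof}
We use the renewal theorem~\cite{ErFePo49}: if $(r_j)_{j\ge1}$ is a probability distribution with $r_1>0$ and finite mean $m$, and if $u_0=1$ and $u_i=\sum_{j=1}^i r_ju_{i-j}$ for $i\ge1$, then $u_i\to1/m$. By~\eqref{eqn:recursion}, it applies to $u_i=Z_{i-\beta}\lambda_0^{-i}$, with mass $1/\lambda_0$ at $1$ and mass $\sigma\lambda_0^{-\beta-1}=1-1/\lambda_0$ at $\beta+1$. Hence $Z_i\sim\lambda_0^{i+\beta}/m$ with $m=\beta+1-\beta/\lambda_0$. Substitution in~\eqref{eqn:theta_n} gives~\eqref{eqn:theta}.
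\end{proof}

\section{Main results}\label{sec:main}

As in~\cite{VeJaLe10}, we now define $\theta$ by \eqref{eqn:root}--\eqref{eqn:f} for all real $\beta\ge0$, and maximize over this half-line. The interference range may be any real $\eta\ge1$; the lower bound makes $\eta-1$ an admissible sensing range. Write
\begin{equation}\label{eqn:notation}
x=\ln\lambda_0,\qquad p=1-\e^{-x},\qquad q=\frac px=\int_0^1\e^{-tx}\,{\rm d}t,\qquad h=(\eta+1)p+1-q,
\end{equation}
and define, for $\beta\ge0$ and $\sigma>0$,
\begin{equation}\label{eqn:Psi}
\Psi(\beta,\sigma)=(\eta+2)x+\beta xh-1.
\end{equation}

\begin{proposition}\label{pro:key}
Let $\eta\ge1$.\\
(i) The derivative $\partial\theta/\partial\beta$ is positive for $0<\beta<\eta-1$, negative for $\beta>\eta+1$, and has the sign of $\Psi$ for $\eta-1<\beta<\eta+1$.\\
(ii) For fixed $\sigma$, the function $\Psi$ is continuous and strictly decreasing in $\beta\ge0$. For fixed $\beta$, it increases continuously and strictly from $-1$ to $\infty$ as $\sigma$ runs through $(0,\infty)$.
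\end{proposition}

The main theorem of~\cite{VeJaLe10} follows from Proposition~\ref{pro:key} without further computation.

\begin{theorem}[{\cite[Theorem 1]{VeJaLe10}}]\label{thm:threshold}
Let $\eta\ge1$. For each $\sigma>0$, the throughput $\theta$ has a unique maximizer $\beta^*$ over the real numbers $\beta\ge0$. There are constants $0<\smin<\smax<\infty$, depending only on $\eta$, such that
\begin{equation}
\beta^*=\begin{cases}\eta-1&\text{if }\sigma\le\smin,\\ \eta+1&\text{if }\sigma\ge\smax,\end{cases}
\end{equation}
and $\beta^*$ is a continuous, strictly increasing function of $\sigma$ on $[\smin,\smax]$.
\end{theorem}

The function $\Psi$ also gives the accompanying estimates of the threshold interval.

\begin{theorem}[{\cite[Theorem 2]{VeJaLe10}}]\label{thm:width}
Let $\eta\ge1$, $\tau=(\sqrt5-1)/2$ and $\kappa=\tau/(\eta+1)$.\\
(i) We have $\kappa(1+\kappa)^{\eta-1}<\smin<\smax<\kappa(1+\kappa)^{\eta+1}$.\\
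(ii) As $\eta\to\infty$,
\begin{equation}
\smax-\smin\sim\frac{2\e^\tau}{7+4\tau}\cdot\frac1{(\eta+1)^2}.
\end{equation}
\end{theorem}

\section{Discussion}\label{sec:discussion}

The first-order condition in~\cite{VeJaLe10} is written as $F=1$, where in our notation
\begin{equation}
F=1+\frac{\Psi}{1+\beta p}.
\end{equation}
The function $F$ is not decreasing in $\beta$ on the half-line, since it tends to $1$ from below as $\beta\to\infty$. The original proof establishes $\partial F/\partial\beta<0$ on the curve $F=1$, by inserting the equation of that curve twice and using $\beta\le\eta+1$. It then differentiates the curve implicitly. The factor $1+\beta p$ leaves the sign of $F-1$ unchanged, and it reduces this part of the proof to the one-line inequality~\eqref{eqn:Psi_prime} below. Taking $x$ as the variable likewise reduces the three computations of $\partial\theta/\partial\beta$ to the single formula~\eqref{eqn:derivative}. The only estimate behind Theorem~\ref{thm:threshold} is then $\e^{-x}<q<1$.

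\section{Remaining proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{pro:key}}

The integral in~\eqref{eqn:notation} shows that $q$ decreases in $x>0$ and that $1-p<q<1$. Hence
\begin{equation}\label{eqn:h}
p<x,\qquad 0<h<(\eta+2)p,\qquad h\text{ increases in }x.
\end{equation}
Fix $\sigma$, put $y=\beta x\ge0$, and let a prime denote differentiation with respect to $x$. By~\eqref{eqn:root},
\begin{equation}
y=\ln\sigma-\ln(\e^x-1),\qquad y'=-1/p.
\end{equation}
Thus $\beta=y/x$ maps $0<x\le\ln(1+\sigma)$ onto $[0,\infty)$ with $\beta'<0$, and we may use $x$ as the variable in place of $\beta$.

(i) The denominator in~\eqref{eqn:theta} equals $\e^x(1+\beta p)=\e^x(x+py)/x$, so
\[
\ln(\sigma/\theta)=\ln(x+py)-\ln x+(f(\beta)-\beta+1)x.
\]
In the three ranges of $\beta$, from left to right, the last term is $(2\eta+1)x-y$, $(\eta+2)x$ and $x+y$. Since $p'=1-p$, we have $(x+py)'=(1-p)y$, and therefore
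\begin{equation}\label{eqn:derivative}
\Big(\ln\frac\sigma\theta\Big)'=\frac{(1-p)\beta}{1+\beta p}-\frac1x+
\begin{cases}
2\eta+1+1/p&\text{if }\beta<\eta-1,\\
\eta+2&\text{if }\eta-1<\beta<\eta+1,\\
-(1-p)/p&\text{if }\beta>\eta+1.
\end{cases}
\end{equation}
As $\beta'<0$, this has the sign of $\partial\theta/\partial\beta$. It is positive in the first case because $p<x$, and negative in the third because $\beta/(1+\beta p)<1/p$. Multiplying the expression in the second case by $x(1+\beta p)>0$ gives
\begin{equation}\label{eqn:identity}
(1-p)y-(1+qy)+(\eta+2)(x+py)=(\eta+2)x+yh-1=\Psi.
\end{equation}

(ii) With $\sigma$ still fixed, \eqref{eqn:h} yields
\begin{equation}\label{eqn:Psi_prime}
\Psi'=\big(\eta+2-h/p\big)+yh'>0,
\end{equation}
so $\Psi$ is continuous and strictly decreasing in $\beta$. Now fix $\beta$ instead, and let $x$ run through $(0,\infty)$. Then $\sigma=(\e^x-1)\e^{\beta x}$ increases from $0$ to $\infty$ and, by~\eqref{eqn:h}, the right-hand side of~\eqref{eqn:Psi} increases from $-1$ to $\infty$, both continuously and strictly. \qed

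\subsection{Proof of Theorem~\ref{thm:threshold}}

By Proposition~\ref{pro:key}(ii), for each $\beta\ge0$ there is a unique $s(\beta)>0$ such that $\Psi(\beta,\sigma)$ has the sign of $\sigma-s(\beta)$. The function $s$ is strictly increasing, because $\Psi$ is strictly decreasing in $\beta$. Set
\[
\smin=s(\eta-1),\qquad \smax=s(\eta+1).
\]
Since $\theta$ is continuous in $\beta$, Proposition~\ref{pro:key}(i) reduces the maximization to $[\eta-1,\eta+1]$. In the interior of this interval $\Psi$ is negative if $\sigma\le\smin$ and positive if $\sigma\ge\smax$, so the unique maximizer is then $\eta-1$ or $\eta+1$, respectively. If $\smin<\sigma<\smax$, then $\Psi$ passes from positive to negative through a single zero in the interval. This zero is the unique maximizer, and $s(\beta^*)=\sigma$. Hence $s$ is an increasing bijection from $[\eta-1,\eta+1]$ onto $[\smin,\smax]$, and its inverse $\beta^*$ is continuous and strictly increasing. \qed

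\subsection{Proof of Theorem~\ref{thm:width}}

(i) Following~\cite{VeJaLe10}, we test the first-order condition at $\lambda_0=1+\kappa$, that is, at $\sigma=\kappa(1+\kappa)^\beta$. The algebra leading to~\eqref{eqn:identity} is valid for every $\beta\ge0$, and shows that $\Psi$ then has the sign of
\[
M(\beta)-\frac{\kappa}{\ln(1+\kappa)},\qquad\text{where}\quad M(\beta)=(\eta+2)\kappa+\frac{\beta\kappa}{1+(\beta+1)\kappa}.
\]
From $(\eta+1)\kappa=\tau$, $\tau^2+\tau=1$ and $3\tau>1$ we obtain
\[
M(\eta-1)=1-\frac{\kappa^2}{1+\tau-\kappa}<1,\qquad
M(\eta+1)=1+\frac{\kappa(2\tau+\kappa)}{1+\tau+\kappa}>1+\frac\kappa2.
\]
Since $1<\kappa/\ln(1+\kappa)<1+\kappa/2$, the difference $\kappa(1+\kappa)^\beta-s(\beta)$ is negative at $\beta=\eta-1$ and positive at $\beta=\eta+1$.

(ii) Put $\varepsilon=1/(\eta+2)$, $z=x/\varepsilon$ and $c=\varepsilon\beta$. The integral in~\eqref{eqn:notation} defines $q$ as a smooth function on the real line with $q(0)=1$, and
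\[
\Psi=z-1+cz\big[(1-\varepsilon)z\,q(\varepsilon z)+1-q(\varepsilon z)\big],\qquad
\sigma/\varepsilon=z\,q(-\varepsilon z)\,\e^{cz}.
\]
The right-hand sides are smooth in $(z,c,\varepsilon)$, and at $\varepsilon=0$ they equal $z-1+cz^2$ and $z\e^{cz}$. For $c=1$, the first of these has a simple zero at $z=\tau$. By the implicit function theorem, $\Psi=0$ has a smooth positive solution $z(c,\varepsilon)$ near $(1,0)$, with $z(1,0)=\tau$ and $\partial_cz(1,0)=-\tau^2/(1+2\tau)$. Inserting it in the expression for $\sigma/\varepsilon$ gives a smooth function $S(c,\varepsilon)$ with
\[
\partial_cS(1,0)=\e^\tau\Big(\tau^2-\frac{(1+\tau)\tau^2}{1+2\tau}\Big)=\frac{\tau^3\e^\tau}{1+2\tau}=\frac{\e^\tau}{7+4\tau},
\]
where the last step uses $\tau^2+\tau=1$. By the uniqueness of $s(\beta)$, we have $s(\beta)=\varepsilon S(\varepsilon\beta,\varepsilon)$ for large $\eta$ and $|\beta-\eta|\le1$. The mean value theorem now gives
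\[
\smax-\smin=\varepsilon\big[S(1-\varepsilon,\varepsilon)-S(1-3\varepsilon,\varepsilon)\big]\sim2\varepsilon^2\,\partial_cS(1,0),
\]
which is the claim, since $\varepsilon\sim1/(\eta+1)$. \qed

\begin{thebibliography}{9}

\bibitem{BoKe80}
R.R. Boorstyn and A.~Kershenbaum.
\newblock Throughput analysis of multihop packet radio.
\newblock In {\em Proc. of ICC}, pages 1361--1366, 1980.

\bibitem{ErFePo49}
P.~Erd\H{o}s, W.~Feller, and H.~Pollard.
\newblock A property of power series with positive coefficients.
\newblock {\em Bulletin of the American Mathematical Society}, 55:201--204, 1949.

\bibitem{KlTo75}
L.~Kleinrock and F.A. Tobagi.
\newblock Packet switching in radio channels: part {I} - carrier sense multiple-access modes and their throughput-delay characteristics.
\newblock {\em IEEE Transactions on Communications}, 23(12):1400--1416, 1975.

\bibitem{MiSh94}
P.~Milgrom and C.~Shannon.
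\newblock Monotone comparative statics.
\newblock {\em Econometrica}, 62(1):157--180, 1994.

\bibitem{PiYe86}
E.~Pinsky and Y.~Yemini.
\newblock The asymptotic analysis of some packet radio networks.
\newblock {\em IEEE Journal on Selected Areas in Communications}, 4(6):938--945, 1986.

\bibitem{ToKl75}
F.A. Tobagi and L.~Kleinrock.
\newblock Packet switching in radio channels: part {II} - the hidden terminal problem in carrier sense multiple-access and the busy-tone solution.
\newblock {\em IEEE Transactions on Communications}, 23(12):1417--1433, 1975.

\bibitem{VeJaLe10}
P.M. van~de Ven, A.J.E.M. Janssen, and J.S.H. van Leeuwaarden.
\newblock Optimal tradeoff between exposed and hidden nodes in large wireless networks.
\newblock In {\em Proc. of ACM Sigmetrics}, pages 179--190, 2010.
\newblock Our theorem numbers and comparisons of proofs refer to the version arXiv:1004.1058.

\bibitem{VeJaLe14}
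P.M. van~de Ven, A.J.E.M. Janssen, and J.S.H. van Leeuwaarden.
\newblock Balancing exposed and hidden nodes in linear wireless networks.
\newblock {\em IEEE/ACM Transactions on Networking}, 22(5):1429--1443, 2014.

\end{thebibliography}

\end{document}
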